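# A Short Convergence Proof for Pessimistic Bi-Level Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pessimistic bi-level problems with continuous data and compact decision sets, where the follower's set does not depend on the leader. Tsoukalas, Wiesemann and Rustem replace such a problem by closed $\epsilon$-approximations, whose values converge under a stability condition, and solve each approximation by a semi-infinite procedure. We give a short, self-contained proof of these results. It rests on one number attached to each leader decision: the infimal loss that the follower incurs by violating the leader's constraint. The feasible regions of the approximations are the superlevel sets of this function. This identifies the limit of the approximate values with no stability assumption. Examples show that two additional claims in the original paper are false as stated.

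## 1 Introduction

The subject of this paper is the problem $P$ given by

$$\min_{x\in X} f(x) \tag{1.1a}$$

subject to

$$g(x,y)\le 0\qquad \forall y\in \mathcal Y(x):=\arg\max_{y'\in Y}h(x,y'). \tag{1.1b}$$

Throughout, $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are non-empty compact sets, and $f:X\to\mathbb R$ and $g,h:X\times Y\to\mathbb R$ are continuous. No convexity is assumed.

In game-theoretic terms, a leader commits to $x$ and a follower replies with a maximiser of $h(x,\cdot)$. The leader has no say in how ties are broken, so every best reply must satisfy her constraint. As a consequence, $P$ need not have an optimal solution. Tsoukalas, Wiesemann and Rustem [9] therefore study, for $\epsilon>0$, the problem $P(\epsilon)$ in which $\mathcal Y(x)$ is enlarged to

$$\mathcal Y_\epsilon(x)=\{y\in Y: h(x,y)>h(x,y')-\epsilon\ \ \forall y'\in Y\}. \tag{1.2}$$

A small example shows how we analyse this approximation.

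**Piece-rate contract.** A principal fixes a rate $x\in[0,1]$. An agent then produces a result $y\in[-1,1]$ and receives $xy$. The principal seeks the lowest rate that guarantees $y\ge0$. Every positive rate works, since it induces $y=1$, but at $x=0$ the agent is indifferent and may choose $y<0$. No lowest rate exists.

Now ask what it costs the agent to misbehave. A result $y<0$ loses him $x(1-y)$, and the infimum of these losses is $x$. The rate is thus feasible for $P(\epsilon)$ precisely when $x\ge\epsilon$. Closedness and convergence can both be read off from this inequality.

The same question settles the general case. The main result of [9] is stated in the running text of its Sections 3.3 and 4, and consists of three assertions.

1. The feasible region of $P(\epsilon)$ is closed and contained in that of $P$.
2. The value of $P(\epsilon)$ tends to that of $P$ if $P$ is stable, meaning that its value is continuous under tightening of the right-hand side of (1.1b). Stability holds if the worst-case constraint function has no local minimiser of value zero, or if some optimal solution of $P$ is not such a minimiser.
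3. For fixed $\epsilon$, a semi-infinite procedure with globally solved subproblems either solves $P(\epsilon)$ in finitely many steps, or generates a sequence whose accumulation points all solve it.

We prove these as Theorems 3.1, 3.2 and 4.1, under the original hypotheses and using only elementary facts about continuous functions on compact sets. Theorem 3.2 also gives a necessary and sufficient condition for the values to converge. Two side claims of [9] are not included, because they are false: that problems without optimal solutions are always stable, and that the approximate decisions themselves converge to optimal ones.

Section 2 compares our argument with earlier ones. Sections 3 and 4 contain the proofs, Section 5 the counterexamples, and Section 6 some closing remarks.

## 2 Relation to existing research

**2.1 Approximate follower responses.** Regularisation by approximate responses, including the strict inequality in (1.2), was studied for min-max Stackelberg problems by Loridan and Morgan [6, 7]; see the survey [3].

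The convergence proofs known to us follow the responses as $\epsilon\to0$. The argument in [9] uses convergence of $\mathcal Y_\epsilon(x)$ to $\mathcal Y(x)$, transfers it to $g$, compares $P(\epsilon)$ with a tightened problem, and then appeals to stability results of Tuy [10] and to a companion paper. Closedness is obtained separately, from the lower semicontinuity of a supremum over $\mathcal Y_\epsilon(x)$. The subsequent journal article [11], as we recall it, takes the same route with the set convergence stated for fixed $x$. We have not rechecked its text, and our corrections concern [9] only.

The shortest related argument we know is the one for the min-max form, a recent version of which appears in Parra and Salas [8, Lemma 5.1 and Theorem 5.2]. One first shows, by extracting convergent sequences of responses, that the worst outcome over the $\epsilon$-optimal responses is right-continuous in $\epsilon$. One then compares with a fixed leader decision.

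We exchange objective and constraint in the inner problem. Instead of maximising the violation over responses with small loss, we minimise the loss over responses that violate the constraint. The new inner problem does not contain $\epsilon$, so there is no convergence lemma to prove, either for sets or for inner values. An identity and one application of Weierstrass' theorem take its place.

**2.2 Robustness margins.** Measuring robustness by the follower's loss is not new. Besançon, Anjos and Brotcorne [1, Definition 1] define a radius of near-optimal feasibility for an entire bi-level problem. Gan, Han, Wu and Xu [5, Section 3] use a utility margin between follower actions in finite games. Our function $\rho$ below is a pointwise counterpart of the first notion and is close in spirit to the second. Our contribution is its use to shorten the convergence proof and to determine the limit exactly.

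**2.3 Semi-infinite programming.** The procedure of Section 4 is that of [9], and our function $\varphi_\epsilon$ is the objective of its subproblem. The limit argument in that section is due to Blankenship and Falk [2], to whom [9] refers for the proof. We write it out in full, after eliminating the auxiliary variable of the master problem.

## 3 Problem analysis

Let $F$ and $F_\epsilon$ be the feasible regions of $P$ and $P(\epsilon)$, and let $\theta^*$ and $\theta(\epsilon)$ be the infima of $f$ over them. We use the convention $\inf\emptyset=+\infty$.

**3.1 Closedness of the feasible region.** The follower's *regret* is

$$r(x,y)=\max_{y'\in Y}h(x,y')-h(x,y)\ \ge 0 .$$

It is continuous, because $h$ is uniformly continuous and the maxima at two points $x,x'$ differ by at most $\max_y|h(x,y)-h(x',y)|$. By definition,

$$\mathcal Y(x)=\{y\in Y:r(x,y)=0\},\qquad \mathcal Y_\epsilon(x)=\{y\in Y:r(x,y)<\epsilon\}.$$

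Introduce the *margin* $\rho:X\to[0,+\infty]$ and the continuous function $\varphi_\epsilon$ by

$$\rho(x)=\inf\{r(x,y):y\in Y,\ g(x,y)>0\},\qquad \varphi_\epsilon(x,y)=\min\{g(x,y),\ \epsilon-r(x,y)\}.$$

Then

$$x\in F_\epsilon\quad\Longleftrightarrow\quad \rho(x)\ge\epsilon\quad\Longleftrightarrow\quad \varphi_\epsilon(x,y)\le0\ \ \forall y\in Y, \tag{3.1}$$

since each of the three conditions says that no $y\in Y$ has both $g(x,y)>0$ and $r(x,y)<\epsilon$.

**Theorem 3.1.** *For every $\epsilon>0$, the set $F_\epsilon$ is a compact subset of $F$. In particular, $P(\epsilon)$ has an optimal solution whenever it is feasible.*

*Proof.* By (3.1), $F_\epsilon$ is the intersection of the closed sets $\{x\in X:\varphi_\epsilon(x,y)\le0\}$, $y\in Y$. It lies in $F$ because $\mathcal Y(x)\subseteq\mathcal Y_\epsilon(x)$. ∎

**3.2 $\epsilon$-approximations.** Following [9], put

$$g^*(x)=\max_{y\in\mathcal Y(x)}g(x,y),\qquad \psi(\delta)=\inf\{f(x):x\in X,\ g^*(x)\le-\delta\}.$$

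Thus $F=\{x\in X:g^*(x)\le0\}$. Problem $P$ is called *stable* if $\psi(\delta)\to\theta^*$ as $\delta\downarrow0$. Local minimisers are understood relative to $X$ and need not be strict.

**Theorem 3.2.**

*(a) The following limits exist in $\mathbb R\cup\{+\infty\}$ and satisfy*

$$\theta^*\ \le\ \lim_{\epsilon\downarrow0}\theta(\epsilon)\ =\ \inf\{f(x):\rho(x)>0\}\ \le\ \lim_{\delta\downarrow0}\psi(\delta). \tag{3.2}$$

*Hence $\theta(\epsilon)\to\theta^*$ if and only if $\theta^*=\inf\{f(x):\rho(x)>0\}$, and this is the case whenever $P$ is stable.*

*(b) $P$ is stable if $g^*$ has no local minimiser of value zero. It is also stable if it has an optimal solution that is not such a minimiser.*

*Proof.* (a) The sets $F_\epsilon=\{\rho\ge\epsilon\}$ increase to $\{\rho>0\}$ as $\epsilon\downarrow0$, and the sets $\{g^*\le-\delta\}$ increase to $\{g^*<0\}$ as $\delta\downarrow0$. The infimum over a union is the infimum of the infima, so

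$$\lim_{\epsilon\downarrow0}\theta(\epsilon)=\inf_{\{\rho>0\}}f,\qquad \lim_{\delta\downarrow0}\psi(\delta)=\inf_{\{g^*<0\}}f .$$

It remains to check that

$$\{g^*<0\}\ \subseteq\ \{\rho>0\}\ \subseteq\ F .$$

The second inclusion holds because every $F_\epsilon$ lies in $F$. For the first, let $g^*(x)<0$. Then the continuous function $r(x,\cdot)\ge0$ has no zero on the compact, possibly empty, set $\{y\in Y:g(x,y)\ge0\}$. It therefore has a positive lower bound there, and $\rho(x)>0$.

(b) Suppose that $x\in F$ is not a local minimiser of $g^*$ of value zero. Either $g^*(x)<0$, or $g^*(x)=0$ and every neighbourhood of $x$ contains a point with $g^*<0$. In both cases $x$ lies in the closure of $\{g^*<0\}$, and continuity of $f$ gives $\lim_{\delta\downarrow0}\psi(\delta)\le f(x)$. This applies to every $x\in F$ under the first hypothesis, and to an optimal $x$ under the second. Either way $\lim_{\delta\downarrow0}\psi(\delta)\le\theta^*$, and (3.2) gives equality. ∎

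These results also describe the optimal solutions $x_\epsilon$ of $P(\epsilon)$. Each is feasible for $P$. If $\theta(\epsilon)\to\theta^*<\infty$, then $x_\epsilon$ exists for small $\epsilon$ and $f(x_\epsilon)\to\theta^*$. An accumulation point of $x_\epsilon$ as $\epsilon\downarrow0$ then solves $P$ exactly when it belongs to $F$, which is automatic if $F$ is closed. Moreover, if $P$ has an optimal solution $x^*$ with $\rho(x^*)>0$, then (3.1) shows that $x_\epsilon$ already solves $P$ for every $\epsilon\le\rho(x^*)$.

## 4 Semi-infinite solution procedure

Fix $\epsilon>0$ and write $\varphi=\varphi_\epsilon$. We restate the procedure of [9], adding an explicit exit for an infeasible master problem. All optimisation problems in it are solved globally.

**Algorithm.**

1. **Initialisation.** Set $K=0$.
2. **Master problem.** Minimise $f(x)$ over $(x,y')\in X\times Y$ subject to

$$[g(x,y_k)\le0]\ \vee\ [h(x,y_k)\le h(x,y')-\epsilon],\qquad k=1,\dots,K, \tag{4.1a}$$

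$$g(x,y')\le0. \tag{4.1b}$$

   Stop if this problem is infeasible. Otherwise let $x_K$ be the $x$-component of a minimiser.

3. **Subproblem.** Let $y_{K+1}$ maximise $\varphi(x_K,\cdot)$ over $Y$.
4. **Termination criterion.** Stop if $\varphi(x_K,y_{K+1})\le0$. Otherwise increase $K$ by one and return to Step 2.

Both problems have continuous objectives and compact feasible regions, so the steps are well defined.

**Theorem 4.1.** *With or without constraint (4.1b), one of the following occurs.*

*(i) The algorithm stops in Step 2, and $P(\epsilon)$ is infeasible.*

*(ii) It stops in Step 4, and $x_K$ solves $P(\epsilon)$.*

*(iii) It does not stop, the sequence $(x_K)$ has accumulation points, and each of them solves $P(\epsilon)$.*

*Proof.* Let $M_K$ be the projection onto $X$ of the feasible region of the master problem. Then

$$F_\epsilon\ \subseteq\ M_K\ \subseteq\ \{x\in X:\varphi(x,y_k)\le0,\ k=1,\dots,K\}. \tag{4.2}$$

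Indeed, $h(x,y')-h(x,y_k)\le r(x,y_k)$ for every $y'$, which gives the second inclusion. For the first, let $x\in F_\epsilon$ and choose $y'\in\mathcal Y(x)$. The last inequality is then an equality, so (4.1a) follows from (3.1), while (4.1b) holds because $x\in F$.

The first inclusion proves (i) and shows that $f(x_K)\le\theta(\epsilon)$ for all $K$. A stop in Step 4 means that $x_K\in F_\epsilon$, by (3.1). This proves (ii).

If the algorithm does not stop, accumulation points exist because $X$ is compact. Let $\bar x$ be one, and choose a subsequence along which $(x_K,y_{K+1})\to(\bar x,\bar y)$. By (4.2), $\varphi(x_K,y_k)\le0$ whenever $K\ge k$. Hence $\varphi(\bar x,y_k)\le0$ for every $k$, and so $\varphi(\bar x,\bar y)\le0$. For each $y\in Y$, Step 3 gives $\varphi(x_K,y)\le\varphi(x_K,y_{K+1})$, and in the limit

$$\varphi(\bar x,y)\le\varphi(\bar x,\bar y)\le0 .$$

Thus $\bar x\in F_\epsilon$ by (3.1). Since also $f(\bar x)\le\theta(\epsilon)$, the point $\bar x$ is optimal. ∎

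## 5 Examples

The following instances mark the limits of Theorem 3.2. They are not needed for the proofs. We take

$$X=[0,1],\qquad Y=[-1,1],\qquad h(x,y)=xy,\qquad g(x,y)=c(x)-y,$$

with $c:X\to[0,1]$ continuous. The contract of Section 1 is the case $c=0$. Here $r(x,y)=x(1-y)$, $\mathcal Y(0)=Y$, and $\mathcal Y(x)=\{1\}$ for $x>0$. Consequently,

$$F=(0,1],\qquad g^*(x)=c(x)-1\ \ (x>0),\qquad \rho(x)=x\,(1-c(x)).$$

**Problem 1.** *The values converge, but the decisions approach an infeasible point.*

Let $c(x)=x$ and $f(x)=x(1-x^2)$. The unique optimal solution of $P$ is $x=1$, with $\theta^*=0$. This point is the only zero of $g^*$ and is not a local minimiser of $g^*$, so $P$ is stable.

For $\epsilon\le1/4$ we have $F_\epsilon=[a,1-a]$, where $a=(1-\sqrt{1-4\epsilon})/2$. On this interval

$$f(x)=\rho(x)(1+x)\ge\epsilon(1+a),$$

with equality only at $x=a$. Thus $x_\epsilon=a\to0\notin F$. The convergence of solutions to global optima asserted in [9, Section 3.3] is therefore valid for objective values, but not for decisions.

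This instance also shows that two intermediate steps of [9] fail as stated. Property (3.5) of that paper says that $\mathcal Y_\epsilon(x)$ approaches $\mathcal Y(x)$ uniformly in $x$. However, for $0<x<\epsilon/2$ the response $-1$ lies in $\mathcal Y_\epsilon(x)$ and has distance $2$ from $\mathcal Y(x)$. It is then deduced in [9] that every $\delta>0$ admits an $\epsilon>0$ with $\theta(\epsilon)\le\psi(\delta)$. Here $\psi(\delta)=0<\theta(\epsilon)$ for all $\delta\in(0,1)$ and all $\epsilon>0$. Our proof needs no such uniformity, since it treats one $x$ at a time.

**Problem 2.** *Absence of an optimal solution does not imply stability.*

Let $c(x)=\min\{1,2-2x\}$ and $f(x)=x$. The value $\theta^*=0$ is not attained. Both $\{\rho>0\}$ and $\{g^*<0\}$ equal $(1/2,1]$, so $\theta(\epsilon)$ and $\psi(\delta)$ both tend to $1/2$. This contradicts the remark in [9, Section 3.3] that $\psi(\delta)\to\theta^*$ whenever $P$ has no global optimum.

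**Problem 3.** *Stability is not necessary for convergence.*

In Problem 1, replace $g$ by $\max\{g,0\}$. This changes neither $F$ nor $\rho$, so $\theta(\epsilon)\to\theta^*=0$ as before. Now $g^*\ge0$, however, and $\psi(\delta)=+\infty$ for every $\delta>0$. The criterion in Theorem 3.2(a) is thus strictly weaker than stability.

## 6 Conclusion

The closedness of the $\epsilon$-approximations, the convergence of their values for stable problems, and the correctness of the semi-infinite procedure all follow in a few lines from the equivalences (3.1). Without stability, the values still converge, and their limit is the infimum of $f$ over the decisions with positive margin.

The proof of Theorem 3.2 uses the follower's problem only at a fixed $x$. That theorem therefore remains true, with the same proof, if $Y$ is replaced by arbitrary non-empty compact subsets $Y(x)\subseteq Y$. Our proofs of Theorems 3.1 and 4.1 do use the independence of $Y$ from $x$, and we do not claim them for such dependent problems. For general background on that class, see [4].
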